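# Pareto Sets in GAI Networks by Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of a fixed number of nonnegative integer utilities that decompose over a common GAI tree. Dubus, Gonzales and Perny gave a fully polynomial time approximation scheme (FPTAS) for the Pareto set of this problem, by pruning messages and controlling the errors that accumulate along the tree. We prove this result by a shorter argument in which nothing is pruned. The tables are rounded, reduced modulo a small integer, and one arbitrary alternative is kept for each attainable residue. This suffices because a remainder is the smallest nonnegative integer in its class. The same lemma gives the pseudopolynomial exact algorithm. Subutilities may be negative, and the factor $(\log K)^{2m}$ in the original time bound becomes $(\log K)^m$, where $m$ is the number of objectives and $K$ bounds the utilities.

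## 1 Introduction

When several agents or criteria evaluate the same alternatives, a decision maker needs to see the trade-offs between them. On a combinatorial domain, there may be exponentially many Pareto-optimal trade-offs, even for two additive utilities. One therefore looks for a small set of alternatives that matches all of them within a factor $1+\varepsilon$. Generalized additive (GAI) utilities [Bacchus and Grove, 1995] are a natural setting for this question, since they allow interactions between attributes and can be processed on a tree [Gonzales and Perny, 2004].

Dubus *et al.* [2009] showed that such a set can be computed in fully polynomial time when the number of objectives is fixed. Their proof has three parts. Dominated partial solutions are shown to be removable from messages. A logarithmic grid then bounds the size of the messages. Finally, since approximate dominance is not transitive, a graded dominance relation distributes the error among the cliques. Marinescu *et al.* [2012] use the same ingredients for influence diagrams.

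An older approach rounds the data and calls an exact algorithm [Ibarra and Kim, 1975; Warburton, 1987]. Papadimitriou and Yannakakis [2000] turned it into a general reduction for linear objectives, and Marathe *et al.* [1998] applied it to bicriteria problems of bounded treewidth. Here some care is needed with values that are large compared with the chosen scale: they have to be capped or discarded.

We borrow the rounding step from this second approach, and let large values *wrap around*. An alternative that is confused with a small one can only have a larger rounded utility, which is harmless in a maximization problem. The computation on the tree then involves no order and no approximation. It is ordinary variable elimination [Bertelè and Brioschi, 1972; Dechter, 1999] with values in a finite group. Dynamic programming over finite groups goes back at least to Gomory [1965]. Our contribution is the observation that it can replace all the pruning, which we have not seen in earlier work.

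Section 2 gives the definitions. Section 3 contains the complete proofs, which use no external result. Section 4 compares them with the earlier arguments.

## 2 Coverings and GAI Trees

Alternatives are the elements of $\mathcal X=X_1\times\dots\times X_n$, where each $X_j$ is finite and has at least two elements. For a set $C$ of attributes, we write $X_C=\prod_{j\in C}X_j$, and $x_C$ for the restriction of $x$ to $C$. Each alternative has a utility vector $u(x)=(u^1(x),\dots,u^m(x))\in\mathbb Z_+^m$, all of whose components are to be maximized. The *Pareto set* consists of the componentwise maximal vectors of $u(\mathcal X)$.

**Definition 1** *A set $Y\subseteq\mathcal X$ is an $\varepsilon$-covering if, for every $x\in\mathcal X$, some $y\in Y$ satisfies $(1+\varepsilon)u^i(y)\ge u^i(x)$ for all $i$.*

Thus $u(Y)$ covers the Pareto set in the sense of [Dubus *et al.*, 2009], and each of its vectors comes with an alternative attaining it.

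**Definition 2** *A GAI tree is a tree whose nodes, called cliques, are sets $C_1,\dots,C_L$ of attributes, such that the cliques containing any given attribute form a nonempty connected subtree. It represents $u$ if it carries tables $u_a:X_{C_a}\to\mathbb R^m$ with*

$$u(x)=\sum_{a=1}^L u_a(x_{C_a})\qquad\text{for all }x\in\mathcal X.$$

The elements of $X_{C_a}$ are the *rows* of table $a$. Table entries may have either sign. We set $D=\max_a|X_{C_a}|$ and denote by $K\ge2$ an integer upper bound on all the $u^i(x)$.

Throughout, $m$ is fixed, and constants in $O(\cdot)$ may depend on it. Arithmetic operations (including rounding) and table accesses have unit cost. For rational data, all numbers we use have polynomially many bits.

## 3 Computing with Residues

Both algorithms rest on the following lemma. For subsets of an abelian group, we write $A+A'=\{\alpha+\alpha':\alpha\in A,\ \alpha'\in A'\}$.

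**Lemma 1** *Let $G=(\mathbb Z/B\mathbb Z)^m$, and let $g(x)=\sum_a g_a(x_{C_a})$, where the $g_a$ are $G$-valued tables on a GAI tree. In time $O(LD|G|^2)$, one can compute a set containing exactly one alternative for each value taken by $g$.*

**Proof.** Let each row $r$ of each table hold a set $S_a(r)\subseteq G$, initially $\{g_a(r)\}$. Then $g(\mathcal X)$ equals

$$\bigcup_x\ \sum_a S_a(x_{C_a}).\tag{1}$$

Take a leaf $C_b$ with neighbor $C_a$, and let $T=C_a\cap C_b$. For $z\in X_T$ and $r\in X_{C_a}$, put

$$M(z)=\bigcup_{r'\in X_{C_b}:\ r'_T=z}S_b(r'),\qquad\quad S_a(r)\leftarrow S_a(r)+M(r_T).$$

Then delete the leaf and the attributes of $C_b\setminus T$. By Definition 2, these attributes occur in no other clique. Taking the union over their values in (1) therefore replaces $S_b(x_{C_b})$ by $M(x_T)$ and affects no other term, because sums distribute over unions. So (1) is unchanged, and we have a smaller GAI tree. After $L-1$ steps, $g(\mathcal X)$ is the union of the sets in the only remaining table.

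During each step, record a row $r'$ supplying each element of $M(z)$, and one decomposition as a sum for each element of the new $S_a(r)$. Given a value of $g$, choose a row of the last table containing it, and undo the steps in reverse order. Each step splits the element chosen in table $a$ into its two recorded summands. It then assigns the deleted attributes according to the recorded row $r'$, which agrees on $T$ with the assignment already made. The total is preserved, so we end with an alternative having the given value.

With sets stored as arrays indexed by $G$, a step costs $O(D|G|^2)$. Recovering one alternative costs $O(L+n)=O(LD)$. ∎

If $K$ is not supplied, the same elimination with numbers instead of sets, and $\max$ instead of $\bigcup$, computes each $\max_x u^i(x)$ in time $O(LD)$.

### 3.1 The Exact Pareto Set

**Theorem 1** *For fixed $m$, let $u:\mathcal X\to\{0,\dots,K\}^m$ be represented by a GAI tree with integer tables. The Pareto set, with one alternative for each of its vectors, can be computed in time $O(LDK^{2m})$.*

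**Proof.** Apply Lemma 1 to the tables reduced modulo $K+1$. Distinct utility vectors have distinct residues, so we obtain one alternative for each vector of $u(\mathcal X)$. There are at most $(K+1)^m$ of them, and pairwise comparisons select the maximal ones. ∎

*Remark.* Integer tables are no restriction. In a leaf $C_b$, the entries of two rows that agree on $T$ differ by an integer vector, since $u$ is integer-valued. Move their common fractional part to the neighboring table. The leaf table is now integral, so the other tables have an integer-valued sum, and we can repeat on the rest of the tree. This takes time $O(LD)$. The next theorem does not use this remark.

### 3.2 The Approximation Scheme

Put $q=\lceil L(1+1/\varepsilon)\rceil$, so that $L/q\le\varepsilon/(1+\varepsilon)$. A *scale* is a vector $t=(t_1,\dots,t_m)$ whose components are powers of two in $[1,K]$.

**Function** `Cover`$(u,\varepsilon)$
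01 **for all** scales $t$ **do**
02 &emsp; replace each entry $u_a^i(r)$ of the input by $\lceil q\,u_a^i(r)/t_i\rceil \bmod 3q$
03 &emsp; let $Y_t$ be the set given by Lemma 1 for these tables
04 **done**
05 **return** $\bigcup_t Y_t$

**Theorem 2** *For fixed $m$, let $u:\mathcal X\to\{0,\dots,K\}^m$ be represented by a GAI tree. For every $\varepsilon>0$,* `Cover` *returns an $\varepsilon$-covering. For $\varepsilon\le1$, this covering has $O\big((L\log K/\varepsilon)^m\big)$ elements and is computed in time and space*

$$O\big(LD\,(L/\varepsilon)^{2m}(\log K)^m\big).$$

**Proof.** Fix $x\in\mathcal X$, and take the scale $t$ with $t_i\le\max\{1,u^i(x)\}<2t_i$ for all $i$. For any alternative $y$, let $f^i(y)=\sum_a\lceil q\,u_a^i(y_{C_a})/t_i\rceil$. Each of the $L$ roundings adds less than 1, so

$$0\ \le\ \frac{q\,u^i(y)}{t_i}\ \le\ f^i(y)\ <\ \frac{q\,u^i(y)}{t_i}+L.\tag{2}$$

In particular, $0\le f^i(x)<2q+L\le3q$. Hence $f^i(x)$ is the smallest nonnegative integer in its class modulo $3q$.

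The set $Y_t$ contains some $y$ with $f^i(y)\equiv f^i(x)\pmod{3q}$ for all $i$. Since $f^i(y)\ge0$, it follows that $f^i(y)\ge f^i(x)$. If $u^i(x)=0$, there is nothing to prove for objective $i$. Otherwise $t_i\le u^i(x)$, and (2) gives

$$u^i(y)\ >\ u^i(x)-\frac Lq\,t_i\ \ge\ \Big(1-\frac{\varepsilon}{1+\varepsilon}\Big)u^i(x)\ =\ \frac{u^i(x)}{1+\varepsilon}.$$

Thus $y$ covers $x$.

There are at most $(1+\log_2K)^m$ scales. Each contributes at most $(3q)^m$ alternatives and costs $O(LD(3q)^{2m})$. Finally, $q\le3L/\varepsilon$ when $\varepsilon\le1$. ∎

For tables written in binary, and $K$ taken as small as allowed, $\log K$ is polynomial in the input length. So `Cover` is an FPTAS.

**Example 1** *Take one objective and two binary attributes, with tables $(-10,2)$ and $(15,17)$. The utilities are $5,7,17,19$. For $\varepsilon=1$ we have $q=4$, and the modulus is $12$. At scale $t=4$, rounding changes nothing, and $5$ is confused with $17$. Either of them covers $5$, which is all that this scale must do for their class. The value $17$ is handled at scale $t=16$, where the four rounded utilities are $2,3,5,6$.*

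## 4 Comparison with Earlier Proofs

The main result of Dubus *et al.* [2009], given in their Proposition 2 and the analysis following it, is an FPTAS running in time $O(LD(L\log K/\varepsilon)^{2m})$ for fixed $m$ and small $\varepsilon$. Theorem 2 establishes it with a different algorithm, and saves a factor $(\log K)^m$ in the bound. Theorem 1 matches their bound for the exact Pareto set.

None of the three parts of their proof is needed. No partial solution is compared with another, so there is no pruning rule to justify. Messages are subsets of $G$, so there is no grid or size estimate. Elimination is exact, so there is no error to follow through the tree. The whole loss of accuracy appears in (2), which concerns only complete alternatives.

Compared with the classical scaling arguments, we need no intermediate threshold problem and no separate treatment of large values. Residues also make the signs of the subutilities irrelevant. Multiplicative pruning, capping and discarding all rely on nonnegative partial sums, so tables with negative entries would first have to be normalized.

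## 5 Conclusion

For a fixed number of objectives, exact and approximate Pareto sets of a GAI tree both follow from one computation: listing the values of a decomposable function in a finite group. The approximation argument is specific to maximization of nonnegative utilities, since it uses the fact that wrapping around can only hide an increase. Our comparison concerns proofs and worst-case bounds. We have run no experiments, and dominance pruning may well be faster on instances with small Pareto sets, the situation studied for tree decompositions by Könen *et al.* [2025].

## References

[Bacchus and Grove, 1995] F. Bacchus and A. Grove. Graphical models for preference and utility. In *UAI*, 1995.

[Bertelè and Brioschi, 1972] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[Dechter, 1999] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113:41–85, 1999.

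[Dubus *et al.*, 2009] J.-P. Dubus, C. Gonzales, and P. Perny. Multiobjective optimization using GAI models. In *IJCAI*, 2009.

[Gomory, 1965] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proc. National Academy of Sciences*, 53:260–265, 1965.

[Gonzales and Perny, 2004] C. Gonzales and P. Perny. GAI networks for utility elicitation. In *KR*, 2004.

[Ibarra and Kim, 1975] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22:463–468, 1975.

[Könen *et al.*, 2025] J. Könen, H. Röglin, and T. Stuck. Parameterized algorithms for computing Pareto sets. arXiv:2509.06124, 2025.

[Marathe *et al.*, 1998] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. *J. Algorithms*, 28:142–171, 1998.

[Marinescu *et al.*, 2012] R. Marinescu, A. Razak, and N. Wilson. Multi-objective influence diagrams. In *UAI*, 2012. arXiv:1210.4911.

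[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Warburton, 1987] A. Warburton. Approximation of Pareto optima in multiple-objective, shortest-path problems. *Operations Research*, 35:70–79, 1987.
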